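# From Kernel Energies Back to InfoNCE: Exact Contrastive Optima at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a softmax contrastive loss have aligned, uniformly distributed representations as its exact optimum when the batch is finite? On the sphere, this property was known for infinitely large batches and for kernel losses, which remove the logarithm from InfoNCE. We prove that the logarithm can stay. If the probability of confusing the positive with a single negative is a positive definite kernel, then alignment and uniformity minimise the expected InfoNCE loss at every batch size. The condition holds at every temperature and in every dimension when the logits are negative Euclidean distances instead of negative squared distances. It also holds for the Cauchy similarity, and for a correction of the usual logits by at most $\log 2$. These results follow from a general theorem that transfers optimality from pairwise energies to InfoNCE, with a stability constant independent of the batch size. We also use it to treat SimCLR, DCL and DHEL, to show that these variants can have different optima, and to find optimal encoders for more classes than fit in a simplex.

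## 1. Introduction

Contrastive learning is usually explained by two goals: positive pairs should be *aligned*, and representations should be *uniform* on the sphere. Wang and Isola (2020) justified this picture for InfoNCE in the limit of infinitely many negatives. Training, however, minimises the expected loss at a fixed batch size $M$.

Koromilas et al. (2024) compared InfoNCE, SimCLR, DCL and their decoupled loss DHEL. They showed that all four share their minimisers on a single batch with $M\le d+1$, and again as $M\to\infty$. They listed the minimisers of the expected finite-batch losses as unknown, and left open whether the variants agree there. They solved this regime for kernel contrastive learning (KCL), where removing the logarithm turns the uniformity term into a pairwise hyperspherical energy.

With the logarithm, the uniformity term is an $M$-body energy, and Jensen's inequality bounds it from the wrong side. We show that it is nevertheless controlled by pairwise energies. The relevant kernel is $p=s/(1+s)$, where $s$ is the similarity inside the softmax. It is the probability that the softmax picks the negative when offered one negative and a perfectly aligned positive.

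Our contributions are the following:

- We prove a transfer theorem. A distance-invariant distribution that minimises the energies of $p,p^2,p^3,\dots$ minimises the expected InfoNCE loss **at every batch size**.
- We identify the unique minimiser of the expected loss in the cases marked "Yes" in Table 1. To our knowledge, these are the first exact solutions over all distributions on the sphere for a softmax loss with $2<M<\infty$.
- We show that with finitely many classes, the sharp configurations of energy minimisation take the place of the uniform distribution, again at every batch size.

**Table 1.** Are alignment and uniformity the unique optimum for every batch size $M\ge2$ and every temperature $\tau>0$? Here $r$ is the distance between two representations, and a dash marks a case we do not treat.

| Similarity | InfoNCE | SimCLR | DCL, DHEL |
|---|---|---|---|
| Laplacian $e^{-r/\tau}$ | Yes, $d\ge2$ | Yes, $d\ge3$ | No, for large $d$ |
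| Cauchy $1/(1+r^2/\tau)$ | Yes, $d\ge2$ | Yes, $d\ge11$ | Yes, $d\ge11$ |
| Gaussian $K=e^{-r^2/(2\tau)}$ (standard) | No, for large $d$ | – | – |
| Corrected Gaussian $K/(2-K)$ | Yes, $d\ge2$ | – | – |

## 2. Related Work

**Optima with finitely many negatives.** The closest results concern finite sets of representations. Awasthi et al. (2022) show that a regular simplex is optimal for equiprobable latent classes and any number of negatives, which requires at most $d+1$ classes. Parulekar et al. (2023) prove that uniformity is optimal for representations in the hypercube $\{\pm1\}^d$ at sufficiently low temperature, using a Markov chain argument.

**Kernels inside the softmax.** The Laplacian and Cauchy similarities are not new. Tan et al. (2024) train InfoNCE with mixtures of Laplacian and Gaussian kernels. Hu et al. (2023) and Damrich et al. (2023) use Student and Cauchy kernels for Euclidean embeddings.

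**Energy minimisation and diversity.** We use the positive definite kernels of Schoenberg (1942) and the universal optimality theorem of Cohn and Kumar (2007). The maximum diversity theorem (Leinster and Meckes, 2016; Leinster and Roff, 2021) states that one distribution maximises similarity-sensitive entropies of all orders. Orders one and two correspond to the asymptotic InfoNCE and KCL uniformity terms, so that theorem is the infinite-batch precursor of ours. Our Lemma B.1 is a form of its order-zero case. The passage to finite batches is the new step.

## 3. Preliminaries and Notation

**Setup.** Representations lie on $\mathbb S^{d-1}$, $d\ge2$, whose uniform distribution is $\sigma$. A *kernel* is a continuous function $g$ of $t=u^\top v\in[-1,1]$, also written $g(u,v)$. A *similarity* is a kernel $s$ with $s(1)=1$ and $0<s(t)<1$ for $t<1$.

Let $\Pi$ be the law of an embedded positive pair, and put $N=M-1$. Draw $(u,v),(u_1,v_1),\dots,(u_N,v_N)$ independently from $\Pi$. The expected losses are
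$$\mathcal L(\Pi)=\mathbb E\big[-\log s(u,v)+\log D\big],$$
with denominators
$$
\begin{aligned}
D_{\rm InfoNCE}&=s(u,v)+\textstyle\sum_j s(u,v_j), &
D_{\rm SimCLR}&=s(u,v)+\textstyle\sum_j\big(s(u,u_j)+s(u,v_j)\big),\\
D_{\rm DHEL}&=\textstyle\sum_j s(u,u_j), &
D_{\rm DCL}&=\textstyle\sum_j\big(s(u,u_j)+s(u,v_j)\big).
\end{aligned}
$$
The standard losses use the Gaussian similarity $K(t)=e^{(t-1)/\tau}$.

Unless stated otherwise, we minimise over all $\Pi$ with equal marginals $\mu$, as for a shared encoder. We write $\Pi^*$ for the aligned and uniform law, $u=v\sim\sigma$. When $\Pi^*$ is the unique minimiser and some encoder realises it, the optimal encoders are exactly those that realise it.

**Energies.** For kernels $g$ and $\varphi\ge0$, define
$$I_g(\mu)=\iint g(u,v)\,d\mu(u)\,d\mu(v),\qquad F_N^\varphi(\mu)=\mathbb E\log\Big(1+\sum_{j=1}^N\varphi(u,u_j)\Big),$$
where $u,u_1,\dots,u_N$ are independent with law $\mu$. Thus $I_g$ is a KCL uniformity term, and $F^s_N$ is the InfoNCE loss of an aligned law.

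A kernel is *positive definite* (PD) if its Gegenbauer coefficients are nonnegative. We call it *strictly PD* if they are all positive.

A distribution $\nu$ is *distance-invariant* if the law of $u^\top w$, with $w\sim\nu$, is the same for all $u\in\operatorname{supp}\nu$. A family $\mathcal C$ of distributions is *closed under reweighting* if $\mu\in\mathcal C$ and $\mu'\ll\mu$ imply $\mu'\in\mathcal C$. Two examples are the family of all distributions and the family $\mathcal C_n$ of those supported on at most $n$ points.

## 4. Reducing InfoNCE to Hyperspherical Energy

**The transfer theorem.** With one negative, InfoNCE is itself a kernel energy, since $\log(1+\varphi)=\sum_{m\ge1}p^m/m$ for $p=\varphi/(1+\varphi)$. Our main result says that minimising each term of this series settles all batch sizes at once (proof in Appendix B.2).

**Theorem 4.1.** *Let $\varphi\ge0$ be a kernel with $\varphi(1)>0$, let $p=\varphi/(1+\varphi)$, and let $\mathcal C$ be closed under reweighting. Suppose that (1) $\nu\in\mathcal C$ is **distance-invariant**, (2) $\nu$ **minimises $I_{p^m}$ over $\mathcal C$ for every integer $m\ge1$**, and (3) $\varphi\le1$. Put*
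$$\Delta(\mu)=I_{\log(1+\varphi)}(\mu)-I_{\log(1+\varphi)}(\nu)\ge0.$$
*Then for **every** $N\ge1$ and every $\mu\in\mathcal C$,*
$$\tfrac12\,\Delta(\mu)\ \le\ F_N^\varphi(\mu)-F^\varphi_N(\nu)\ \le\ N\,\Delta(\mu).\tag{1}$$
*If condition (3) is weakened to (3′) $I_{\varphi^2}(\nu)\le I_\varphi(\nu)$, then Eq. (1) holds with $\frac12$ replaced by $1/(1+(N-1)\max\varphi)$.*

In particular, $F_N^\varphi$ and the kernel energy $I_{\log(1+\varphi)}$ have the same minimisers in $\mathcal C$, whatever the batch size.

The proof moves the similarities seen by each anchor from their law under $\nu$ to their law under $\mu$. The first-order change, averaged over anchors, is an excess kernel energy. The concavity of the logarithm lowers the loss, but we show that it cannot use up this excess. The comparison is made separately for each power of $p$.

**Corollary 4.2.** *Suppose that $p$ is **positive definite** and that condition (3) or (3′) holds with $\nu=\sigma$. Then $\sigma$ minimises $F_N^\varphi$ over all distributions, for every $N$. It is the **unique** minimiser if $\log(1+\varphi)$ is strictly PD, and in particular if $p$ is. Under condition (3), for all $\mu$ and $\theta\in[0,1]$,*
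$$F^\varphi_N\big((1-\theta)\sigma+\theta\mu\big)\le(1-\theta)F^\varphi_N(\sigma)+\theta F^\varphi_N(\mu).\tag{2}$$

By Eq. (2), every local minimum of $F_N^\varphi$ in total variation is global. The hypothesis also has a partial converse: optimality of $\sigma$ for $N=1$ already forces $\sum_m p^m/m$ to be PD.

## 5. Minima of the Expected Losses

**Distance logits.** Up to a constant, the usual logits are $-\|u-v\|^2/(2\tau)$. Removing the square makes alignment and uniformity exactly optimal. The results of this section are proved in Appendix B.3.

**Theorem 5.1.** *Let $s(u,v)=e^{-\|u-v\|/\tau}$.*

*(a) For all $d\ge2$, $M\ge2$ and $\tau>0$, the law $\Pi^*$ is the **unique minimiser** of the expected InfoNCE loss. This remains true when laws with unequal marginals are allowed.*

*(b) For all $d\ge3$, $M\ge2$ and $\tau>0$, it is the **unique minimiser** of the expected SimCLR loss.*

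*(c) If $M\ge3$, $d>12(M-1)^2$ and $\tau$ is small enough, it **minimises neither** DCL nor DHEL.*

Part (a) covers models with two separate encoders. Parts (a)–(c) together show that, for this similarity, the four variants can have different finite-batch optima.

**One similarity for all four variants.** With the Cauchy similarity, the decoupled losses share the optimum too.

**Theorem 5.2.** *Let $s(u,v)=1/(1+\|u-v\|^2/\tau)$. For all $M\ge2$ and $\tau>0$, the law $\Pi^*$ is the **unique minimiser** of InfoNCE when $d\ge2$, and of SimCLR, DCL and DHEL when $d\ge11$.*

**Correcting the Gaussian similarity.** Neither heavy tails nor a cusp at zero distance is needed. Consider
$$s_\gamma=\frac{(1-\gamma)K}{1-\gamma K},\qquad 0\le\gamma<1,$$
so that $s_0=K$ gives standard InfoNCE.

**Theorem 5.3.** *If $\gamma\ge\frac12$, then $\Pi^*$ is the **unique minimiser** of InfoNCE with similarity $s_\gamma$, for all $d\ge2$, $M\ge2$ and $\tau>0$. For $\gamma=\frac12$,*
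$$\mathcal L(\Pi)-\mathcal L(\Pi^*)\ \ge\ \tfrac14\big(I_K(\mu)-I_K(\sigma)\big).\tag{3}$$
*If $\gamma<\frac13$ and $\tau$ is small enough, then $\Pi^*$ is not a minimiser for $M=2$ and all large $d$. For $\gamma=0$, this failure occurs at every $\tau$.*

The similarity $s_{1/2}=K/(2-K)$ is the Tanimoto transform of $K$, and it changes each logit by at most $\log2$. By Eq. (3), the corrected loss controls the Gaussian KCL uniformity term with a constant independent of $d$, $M$ and $\tau$.

## 6. Minima with Finitely Many Classes

If the data consist of $n$ classes, an aligned encoder cannot be uniform. Theorem 4.1 still applies, with $\mathcal C=\mathcal C_n$.

A set of $n\ge2$ points on the sphere is *sharp* if it has $k$ inner products $t_1<\dots<t_k$ between distinct points and is a spherical $(2k-1)$-design. Examples include the simplex, the cross-polytope, the icosahedron, and the minimal vectors of the $E_8$ and Leech lattices.

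In the *latent class model*, there are $n$ equiprobable classes with disjoint supports. A positive pair consists of two independent draws from one class.

**Theorem 6.1.** *Let $\mathcal X\subset\mathbb S^{d-1}$ be a sharp configuration of $n$ points, and let $M\ge2$ be arbitrary.*

*(a) In the latent class model, with the Laplacian similarity and any $\tau>0$, mapping the classes bijectively onto $\mathcal X$ minimises InfoNCE **over all encoders**. Every optimal encoder is almost surely constant on each class, and its values form a sharp configuration with the same inner products as $\mathcal X$.*

*(b) With the **standard Gaussian similarity** and*
$$\tau\le\frac{1-t_k}{(1+\log2)(2k+1)},$$
*the aligned law that is uniform on $\mathcal X$ minimises InfoNCE among all laws whose marginal lies in $\mathcal C_n$.*

The proof is in Appendix B.4. The temperature bound in (b) does not involve $M$. For the cross-polytope, it covers $\tau\le0.118$ in every dimension.

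## 7. Discussion

**Batch size dependence.** The expected KCL loss does not depend on the batch size. The losses studied here do, but under Theorem 4.1 their minimisers do not. A softmax normalisation is therefore compatible with a target that stays fixed as the batch size changes.

**The positive in the denominator.** Condition (3) says that no single negative outweighs the aligned positive. Decoupled losses remove that term. At low temperature they can then be governed by the nearest negative alone, which is the mechanism behind Theorem 5.1(c).

**Limitations.** We do not determine the unrestricted minimisers for the standard Gaussian similarity. The range $\frac13\le\gamma<\frac12$ remains open, and the dimension restrictions in Theorems 5.1(b) and 5.2 may be artefacts of the proofs. Our results concern optima over distributions. They make no claim about training dynamics or downstream accuracy.

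## 8. Conclusion

We gave a pairwise criterion under which minimisers of hyperspherical energy minimise InfoNCE at every batch size. For distance logits, the Cauchy similarity and a bounded correction of the usual logits, it makes alignment and uniformity the exact and unique optimum of the expected loss.

## References

- Awasthi, P., Dikkala, N., and Kamath, P. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.
- Bilyk, D., Glazyrin, A., Matzke, R., Park, J., and Vlasiuk, O. Energy on spheres and discreteness of minimizing measures. *J. Funct. Anal.*, 2021.
- Chen, J. and Rubin, H. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.*, 1986.
- Cohn, H. and Kumar, A. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 20:99–148, 2007.
- Damrich, S., Böhm, J. N., Hamprecht, F. A., and Kobak, D. From t-SNE to UMAP with contrastive learning. *ICLR*, 2023.
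- Hu, T., Liu, Z., Zhou, F., Wang, W., and Huang, W. Your contrastive learning is secretly doing stochastic neighbor embedding. *ICLR*, 2023.
- Koromilas, P., Bouritsas, G., Giannakopoulos, T., Nicolaou, M. A., and Panagakis, Y. Bridging mini-batch and asymptotic analysis in contrastive learning: From InfoNCE to kernel-based losses. *ICML*, 2024.
- Leinster, T. and Meckes, M. W. Maximizing diversity in biology and beyond. *Entropy*, 2016.
- Leinster, T. and Roff, E. The maximum entropy of a metric space. *Q. J. Math.*, 2021.
- Parulekar, A., Collins, L., Shanmugam, K., Mokhtari, A., and Shakkottai, S. InfoNCE loss provably learns cluster-preserving representations. *COLT*, 2023.
- Schoenberg, I. J. Positive definite functions on spheres. *Duke Math. J.*, 1942.
- Tan, Z., Zhang, Y., Yang, J., and Yuan, Y. Contrastive learning is spectral clustering on similarity graph. *ICLR*, 2024.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

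## A. Additional Preliminaries

**Positive definite kernels.** We use the following classical facts (Schoenberg, 1942; see also Bilyk et al., 2021, Section 2).

- PD kernels are closed under products, nonnegative combinations and uniform limits.
- A nonnegative kernel $g$ is PD if and only if $\sigma$ minimises $I_g$. If $g$ is strictly PD, then $\sigma$ is the only minimiser.
- A kernel that is PD in one dimension is PD in all lower ones. It is PD in all dimensions if and only if it is a power series in $t$ with nonnegative coefficients. If all these coefficients are positive, it is strictly PD.

In particular, every nonzero positive mixture of the Gaussians $e^{-\lambda\|u-v\|^2}$, $\lambda>0$, is strictly PD. Such a mixture also has positive derivatives of all orders in $t$ on $[-1,1)$.

**Sharp configurations.** Let $\mathcal X$ be sharp. Let the kernel $g$ be $C^{2k}$ on $[-1,1)$, with $g^{(j)}\ge0$ for $0\le j\le2k$. Let $h$ be the polynomial of degree less than $2k$ that matches $g$ and $g'$ at $t_1,\dots,t_k$. Cohn and Kumar (2007, Sections 5–6) prove that
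$$h\le g\quad\text{and}\quad h\text{ is PD}.\tag{4}$$
They record in their Section 1 that $2k$ derivatives suffice. If all derivatives of $g$ are positive, their Theorem 1.2 adds that every $n$-point set with the same $g$-energy as $\mathcal X$ is sharp, with the same inner products.

**Lemma A.1 (Alignment).** *For each of the four losses, the aligned law is the unique minimiser among laws with both marginals equal to $\mu$. Its loss is*
$$\mathbb E\log\Big(c+\sum_{j=1}^Ns(u,u_j)\Big)+c',$$
*where $(c,c')$ is $(1,0)$ for InfoNCE, $(\frac12,\log2)$ for SimCLR, $(0,\log2)$ for DCL and $(0,0)$ for DHEL.*

*Proof.* The ratio $D/s(u,v)$ is strictly decreasing in $s(u,v)$. Replacing $s(u,v)$ by $1$ therefore lowers the loss, strictly unless $u=v$ almost surely. This settles InfoNCE and DHEL.

For the other two losses, choose $w_j\in\{u_j,v_j\}$ by independent fair coins. The $w_j$ are independent with law $\mu$, and $2s(u,w_j)$ has conditional mean $s(u,u_j)+s(u,v_j)$. Jensen's inequality gives the stated lower bound, which the aligned law attains. ∎

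## B. Deferred Proofs

### B.1. Three Inequalities

For $x\ge0$ write $\bar x=x/(1+x)$. For $a\ge1$ and $m\ge1$, put
$$\omega_m(a)=\frac{1-(1-1/a)^m}{m}.$$
Since $1+x/a=\big(1-(1-1/a)\bar x\big)/(1-\bar x)$, we have
$$\log(1+x/a)=\sum_{m\ge1}\omega_m(a)\,\bar x^m.\tag{5}$$
The function $\omega_m$ is positive and decreasing, while $a\,\omega_m(a)=\frac1m\sum_{i=0}^{m-1}(1-1/a)^i$ is nondecreasing. Hence
$$\frac1{ma}\le\omega_m(a)\le\frac1m,\qquad \omega_m(a)-\omega_m(a+x)\le\frac xa\,\omega_m(a+x).\tag{6}$$

The first lemma bounds the fluctuation of a potential by an excess energy.

**Lemma B.1.** *Let $g\ge0$ be a kernel with $g(1)>0$. Let $\mathcal C$ be closed under reweighting, and let $z=\min_{\mathcal C}I_g$. For $\mu\in\mathcal C$, put $r(u)=\int g(u,v)\,d\mu(v)$. Then $r>0$ on $\operatorname{supp}\mu$, and*
$$\int\frac{(r-z)^2}{r}\,d\mu\le I_g(\mu)-z.$$

*Proof.* The function $r$ is continuous, and it is positive on the compact set $\operatorname{supp}\mu$ because $g(1)>0$. Let $R=\int r^{-1}d\mu$. The distribution $d\mu/(Rr)$ belongs to $\mathcal C$, so
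$$zR^2\le\iint\frac{g(u,v)}{r(u)r(v)}\,d\mu\,d\mu\le\iint \frac{g(u,v)}2\Big(\frac1{r(u)^2}+\frac1{r(v)^2}\Big)d\mu\,d\mu=R.$$
Thus $zR\le1$. The integral in the statement equals $I_g(\mu)-2z+z^2R\le I_g(\mu)-z$. ∎

The second lemma bounds the curvature of the logarithm by the same fluctuations.

**Lemma B.2.** *Let $X,Y\ge0$ be bounded random variables with $\mathbb EX>0$. Put $\eta=\operatorname{law}(X)-\operatorname{law}(Y)$ and*
$$r_m=\mathbb E\bar X^m,\qquad z_m=\mathbb E\bar Y^m,\qquad h_m=(r_m-z_m)^2/r_m.$$
*Then for every $a\ge1$,*
$$0\le-\iint\log(a+x+y)\,d\eta(x)\,d\eta(y)\le\sum_{m\ge1}h_m\,\mathbb E\big[\omega_m(a)-\omega_m(a+X)\big].$$

*Proof.* Let
$$q(x)=\frac{x}{a+x}=\frac{\bar x/a}{1-(1-1/a)\bar x}.$$
Since $a\ge1$, we can write $q(x)^i=\sum_{m\ge1}c_{im}\bar x^m$ with all $c_{im}\ge0$. Moreover,
$$\log\Big(1+\frac ya\Big)-\log\Big(1+\frac y{a+x}\Big)=-\log\big(1-q(x)q(y)\big)=\sum_{i\ge1}\frac{q(x)^iq(y)^i}{i}.\tag{7}$$
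Comparing coefficients of $\bar y^m$, with the help of Eq. (5), gives
$$\sum_{i\ge1}\frac{c_{im}}i\,q(x)^i=\omega_m(a)-\omega_m(a+x).\tag{8}$$

The left side of Eq. (7) differs from $-\log(a+x+y)$ by functions of one variable. Since $\eta$ has total mass zero, the quantity to be bounded equals
$$\sum_i\frac1i\Big(\sum_mc_{im}(r_m-z_m)\Big)^2\ \ge0.$$
By Cauchy–Schwarz, this is at most
$$\sum_i\frac1i\Big(\sum_mc_{im}r_m\Big)\Big(\sum_mc_{im}h_m\Big)=\sum_mh_m\sum_i\frac{c_{im}}i\,\mathbb E\,q(X)^i.$$
All terms are nonnegative, which justifies the rearrangement. Now apply Eq. (8). ∎

The third lemma bounds the total effect of deleting one negative at a time.

**Lemma B.3.** *Let $Y_1,\dots,Y_l\ge0$ be bounded and i.i.d., with $\mathbb EY_1^2\le\mathbb EY_1$. Let $a\ge1$ and $T=a+\sum_jY_j$. Then*
$$\sum_{j=1}^l\mathbb E\big[\omega_m(T-Y_j)-\omega_m(T)\big]\le\mathbb E\,\omega_m(T).$$

*Proof.* By continuity we may assume $a>1$. Put $U=\sum_jY_j/(T-Y_j)$. By Eq. (6), it suffices to show that $\mathbb E[\omega_m(T)(1-U)]\ge0$. Writing $T-1=(T-Y_j)+(Y_j-1)$ in each term gives
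$$(T-1)(1-U)=a-1+\sum_j\frac{Y_j-Y_j^2}{T-Y_j}.$$
Multiply this by $\chi(T)=\omega_m(T)/(T-1)$, which is positive and decreasing in $T$.

Fix $j$ and condition on the other variables, so that $b=T-Y_j$ is fixed. The function $y-y^2$ is nonnegative on $[0,1]$ and negative beyond. Hence
$$\mathbb E\big[\chi(b+Y_j)(Y_j-Y_j^2)\big]\ge\chi(b+1)\,\mathbb E[Y_j-Y_j^2]\ge0.$$
Every term therefore has nonnegative expectation. ∎

### B.2. The Transfer Theorem

**Proof of Theorem 4.1.** For $N=1$ the excess loss equals $\Delta(\mu)$, so let $N\ge2$. Put
$$z_m=I_{p^m}(\nu),\qquad \delta_m=I_{p^m}(\mu)-z_m\ge0,\qquad\text{so that}\quad\Delta(\mu)=\sum_m\frac{\delta_m}m.$$

Fix an anchor $u\in\operatorname{supp}\mu$ and let $X=\varphi(u,w)$ with $w\sim\mu$. Let $Y=\varphi(w',w'')$ with $w',w''$ independent of law $\nu$. In the notation of Lemma B.2, we have $r_m(u)=\int p(u,w)^m d\mu(w)$ and $\mathbb E\bar Y^m=z_m$. By Lemma B.1,
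$$\int(r_m-z_m)\,d\mu=\delta_m,\qquad\int h_m\,d\mu\le\delta_m.\tag{9}$$
As $\max p<1$, the numbers $r_m,z_m,\delta_m$ decay geometrically, and $\sum_mh_m$ is $\mu$-integrable. This justifies the interchanges of sums and integrals below.

**Part I: Interpolation.** For $\theta\in[0,1]$, let $Z_1,Z_2,\dots$ be i.i.d. with law $\theta\operatorname{law}(X)+(1-\theta)\operatorname{law}(Y)$, independent of $X$ and $Y$. Put $S_l=1+Z_1+\dots+Z_l$ and $f_u(\theta)=\mathbb E\log S_N$. Then $f_u(0)=F^\varphi_N(\nu)$ by condition (1), and $\int f_u(1)\,d\mu(u)=F_N^\varphi(\mu)$.

Define the following nonnegative polynomials in $\theta$:
$$
\begin{aligned}
W_m&=N\,\mathbb E\,\omega_m(S_{N-1}),\\
A_m&=N(N-1)\,\mathbb E\big[\omega_m(S_{N-2})-\omega_m(S_{N-2}+X)\big],\\
B_m&=N(N-1)\,\mathbb E\big[\omega_m(S_{N-2})-\omega_m(S_{N-2}+Y)\big].
\end{aligned}
$$
They depend on $u$, but the value $W_m(0)$ does not.

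The derivative of the law of $Z_j$ with respect to $\theta$ is $\eta$. Differentiating the product measure, and using Eq. (5) and Lemma B.2 with $a=S_{N-2}$, gives
$$f_u'=\sum_mW_m\,(r_m-z_m),\qquad 0\le-f_u''\le\sum_mA_mh_m,\qquad W_m'=B_m-A_m.\tag{10}$$
In particular $f_u$ is concave, so $f_u(1)-f_u(0)\le f_u'(0)$. Integrate over $u$, and use Eq. (9) and $W_m(0)\le N/m$. This proves the upper bound in Eq. (1).

**Part II: The lower bound under condition (3).** Here $0\le Z_j\le1$, so Lemma B.3 applies to $Z_1,\dots,Z_{N-1}$ with $a=1$. It reads
$$\theta A_m+(1-\theta)B_m\le W_m.$$
Substituting $B_m=A_m+W_m'$ gives
$$A_m\le W_m-(1-\theta)W_m'=-\big((1-\theta)W_m\big)'.$$
Also $S_{N-1}\le N$, so $W_m\ge1/m$ by Eq. (6). Therefore
$$0\le\int_0^\theta A_m\le W_m(0)-\frac{1-\theta}m .$$
By Eq. (10),
$$f_u'(\theta)\ge\sum_mW_m(0)(r_m-z_m)-\sum_m\Big(W_m(0)-\frac{1-\theta}m\Big)h_m.$$
The coefficients on the right are nonnegative and independent of $u$. Integrating over $u$ with Eq. (9) yields
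$$\int f_u'(\theta)\,d\mu(u)\ge(1-\theta)\sum_m\frac{\delta_m}m=(1-\theta)\,\Delta(\mu).\tag{11}$$
Integrating over $\theta$ gives the lower bound in Eq. (1).

**Part III: The lower bound under condition (3′).** Let $L=1+(N-1)\max\varphi$. Generate each $Z_j$ by first choosing its type, $X$ with probability $\theta$ and $Y$ otherwise. Then
$$W_m-(1-\theta)B_m=N\,\mathbb E\Big[\omega_m(S_{N-1})-\sum_{j\le N-1\text{ of type }Y}\big(\omega_m(S_{N-1}-Z_j)-\omega_m(S_{N-1})\big)\Big].$$

Condition on the types and on the values of type $X$. Condition (3′) says that $\mathbb EY^2\le\mathbb EY$, so the conditional expectation is nonnegative by Lemma B.3. With probability $\theta^{N-1}$ no variable has type $Y$, and the bracket is then at least $1/(mL)$. Consequently,
$$(1-\theta)A_m=(1-\theta)(B_m-W_m')\le-\big((1-\theta)W_m\big)'-\frac{N\theta^{N-1}}{mL},$$
and hence
$$0\le\int_0^1(1-\theta)A_m\,d\theta\le W_m(0)-\frac1{mL}.$$

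Now use Taylor's formula $f_u(1)-f_u(0)=f_u'(0)+\int_0^1(1-\theta)f_u''\,d\theta$. Integrating over $u$ with Eqs. (9) and (10) gives $F_N^\varphi(\mu)-F_N^\varphi(\nu)\ge\Delta(\mu)/L$. ∎

**Proof of Corollary 4.2.** All powers of $p$ are PD, so Theorem 4.1 applies with $\nu=\sigma$. If $\log(1+\varphi)=\sum_mp^m/m$ is strictly PD, then $\Delta(\mu)=0$ forces $\mu=\sigma$.

Eq. (2) holds for $N=1$ because a PD energy is convex, so let $N\ge2$. Put $\mu_\theta=(1-\theta)\sigma+\theta\mu$ and $e(\theta)=F_N^\varphi(\mu_\theta)-F_N^\varphi(\sigma)$.

The definition of $f_u$, the formula for $f_u'$ and the concavity of $f_u$ do not use $r_m>0$. They therefore hold for every $u$ on the sphere, and $F^\varphi_N(\mu_\theta)=\int f_u(\theta)\,d\mu_\theta(u)$. Hence
$$e'(1)=\int f_u'(1)\,d\mu+F_N^\varphi(\mu)-\int f_u(1)\,d\sigma.$$
The first integral is nonnegative by Eq. (11). Since $\int r_m\,d\sigma=z_m$, concavity gives
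$$\int f_u(1)\,d\sigma\le\int\big(f_u(0)+f_u'(0)\big)d\sigma=F_N^\varphi(\sigma).$$
Thus $e'(1)\ge e(1)$. Applying this to $\mu_\theta$ in place of $\mu$ gives $\theta e'(\theta)\ge e(\theta)$. So $e(\theta)/\theta$ is nondecreasing, which implies Eq. (2). ∎

### B.3. Minima of the Expected Losses

**Lemma B.4.** *On $r\ge0$, both $1/(1+e^r)$ and $2/(2+e^r)$ are positive mixtures of the functions $e^{-\lambda r^2}$, $\lambda>0$.*

*Proof.* The product formula for $\cosh$ gives
$$-\frac{d}{dx}\,\frac1{1+e^{\sqrt x}}=\frac{1}{8\sqrt x\,\cosh^2(\sqrt x/2)}=\frac1{8\sqrt x}\prod_{j=1,3,5,\dots}\Big(1+\frac{x}{\pi^2j^2}\Big)^{-2}.$$
Each factor is completely monotone. So $1/(1+e^{\sqrt x})$ is completely monotone, and it vanishes at infinity. Bernstein's theorem proves the first claim.

For the second claim, let $w>0$ and $q=e^{-w}$, and define
$$H_\pm(w)=\sum_{k\ge1}(-1)^{k-1}k\,2^{\pm k}q^{k^2}.$$
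We show that $H_+\ge0$. For $w\ge w_0=\frac13\log4$, the ratio of successive absolute terms is at most $4q^3\le1$, which suffices.

Now let $w\le w_0$, so that $q>\frac12$. The terms of $H_-$ decrease in absolute value, so
$$\tfrac12\ge H_-\ge\tfrac12(q-q^4)+\tfrac38q^9-\tfrac14q^{16}\ge\tfrac12q(1-q^3)+\tfrac18q^9\ge\tfrac18 .$$
The last step uses $1-q^9=(1-q^3)(1+q^3+q^6)\le4q(1-q^3)$.

Poisson summation gives
$$\sum_{k\in\mathbb Z}(-1)^ke^{ky-k^2w}=\sqrt{\pi/w}\sum_{j\in\mathbb Z\text{ odd}}e^{(y+i\pi j)^2/(4w)}.$$
At $y=\log2$, the $y$-derivative of the left side is $H_--H_+$. Therefore
$$|H_+-H_-|\le\sqrt\pi\,w^{-3/2}\sum_{j=1,3,\dots}\sqrt{y^2+\pi^2j^2}\;e^{-(\pi^2j^2-y^2)/(4w)}.$$
Each term, including the prefactor, increases on $(0,w_0]$, because $w_0<(\pi^2-y^2)/6$. At $w_0$, the first term is less than $5.65\cdot3.22\cdot e^{-5.07}<0.115$, and the others sum to less than $10^{-15}$. Since $0.116<\frac18$, the function $H_+$ is positive and bounded on $(0,w_0]$.

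Finally, $e^{-kr}=\int_0^\infty k(\pi w)^{-1/2}e^{-k^2w-r^2/(4w)}\,dw$. For $r>\log2$, absolute convergence allows us to sum these identities, giving
$$\frac2{2+e^r}=\sum_{k\ge1}(-1)^{k-1}2^ke^{-kr}=\int_0^\infty\frac{H_+(w)}{\sqrt{\pi w}}\,e^{-r^2/(4w)}\,dw.$$
The density $H_+(w)/\sqrt{\pi w}$ is integrable. The two outer expressions are thus analytic for $r>0$ and continuous at $0$, so they agree on $r\ge0$. ∎

**Proof of Theorem 5.1(a).** The triangle inequality gives $s(u,v_j)/s(u,v)\ge s(v,v_j)$. Hence $\mathcal L(\Pi)\ge F_N^s(\mu)$ for any $\Pi$, where $\mu$ is the law of $v$. By Lemma B.4, the kernel $s/(1+s)$ is strictly PD. Corollary 4.2 then gives $F_N^s(\mu)\ge F_N^s(\sigma)=\mathcal L(\Pi^*)$.

Equality forces $\mu=\sigma$. It also forces $v$ to lie almost surely on the chord from $u$ to $v_1$. On the sphere this means $v=u$ or $v=v_1$, and the latter has probability zero. ∎

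**Proof of Theorem 5.1(b).** By Lemma A.1, we must show that $\sigma$ uniquely minimises $F_N^{2s}$. The kernel $P=2s/(1+2s)$ is strictly PD by Lemma B.4. This settles $N=1$, since $\log(1+2s)=\sum_mP^m/m$. Let $N\ge2$ and $\kappa=\min s=e^{-2/\tau}$.

*Case $\kappa\ge\frac16$.* Put $a=1+2N\kappa$ and $\varphi=2(s-\kappa)/a$. Then $F_N^{2s}=\log a+F_N^\varphi$, and
$$0\le\varphi\le\frac{2-2\kappa}{1+4\kappa}\le1.$$
With $b=a-2\kappa\ge1$,
$$\frac{\varphi}{1+\varphi}=1-\frac ab+\frac ab\cdot\frac{P/b}{1-(1-1/b)P}.$$
The last fraction is strictly PD, so all Gegenbauer coefficients of positive degree are positive. The constant coefficient is positive because the left side is nonnegative and nonzero. Corollary 4.2 applies.

*Case $\kappa\le\frac16$.* Take $\varphi=2s$. It remains to check condition (3′), namely $\mathbb E[s(1-2s)]\ge0$ for two independent uniform points.

For $d=3$, their distance has density $r/2$ on $[0,2]$. Thus $\mathbb Es^2\le\tau^2/8$, and
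$$\mathbb Es=\frac{\tau^2}2\big(1-\kappa(1+\log(1/\kappa))\big)\ge\frac{\tau^2}2\Big(1-\frac{1+\log6}6\Big)>\frac{\tau^2}4,$$
as required.

For $d>3$, write $s=\kappa^{\sin(\vartheta/2)}$ in terms of the angle $\vartheta$. Let $g(\vartheta)=s(1-2s)$, and let $G(\vartheta)=g(\vartheta)+g(\pi-\vartheta)$ on $[0,\pi/2]$. Define $\vartheta_0$ by $s=\frac12$, so that $\sin(\vartheta_0/2)\le\log2/\log6<0.39$.

On $[0,\vartheta_0]$, the similarity at angle $\vartheta$ decreases within $[\frac12,1]$. The similarity at angle $\pi-\vartheta$ increases and stays below $6^{-0.92}<\frac14$. Both summands of $G$ therefore increase there. Also $G(0)<0$, and $G>0$ on $[\vartheta_0,\pi/2]$.

Hence $G$ changes sign exactly once, from negative to positive, at some $\vartheta_1$. By the case $d=3$,
$$\int_0^{\pi/2}G\sin^{d-2}\vartheta\,d\vartheta\ge\sin^{d-3}\vartheta_1\int_0^{\pi/2}G\sin\vartheta\,d\vartheta\ge0 .$$
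This is condition (3′). ∎

**Proof of Theorem 5.1(c).** For a fixed aligned law, both losses satisfy $\tau\mathcal L\to-\mathbb E\min_j\|u-u_j\|$ as $\tau\to0$. For the uniform law on the cross-polytope, a union bound shows that this expected minimum is at least $\sqrt2\,(1-\frac N{2d})$.

Under $\sigma$, the variables $\xi_j=u^\top u_j$ are independent and centred, with $\mathbb E\xi_j^2=1/d$ and $\mathbb E\xi_j^4\le3/d^2$. Hölder's inequality gives $\mathbb E|\xi_1|\ge(3d)^{-1/2}$. Moreover,
$$\mathbb E\max_j\xi_j\ge\tfrac12\mathbb E|\xi_1-\xi_2|\ge\tfrac12\mathbb E|\xi_1|.$$
Since $\|u-u_j\|\le\sqrt2\,(1-\xi_j/2)$, the expected minimum is at most $\sqrt2\,\big(1-\frac1{4\sqrt{3d}}\big)$. When $d>12N^2$, the cross-polytope therefore has smaller loss for all small $\tau$. ∎

**Proof of Theorem 5.2.** For InfoNCE, $s/(1+s)=1/(2+\|u-v\|^2/\tau)$ is a positive mixture of Gaussians. Lemma A.1 and Corollary 4.2 give the claim.

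For the other losses, let $c\in\{0,\frac12\}$ be as in Lemma A.1, and set
$$q=\frac{1+t}2,\qquad\alpha=\frac4{4+\tau},\qquad y=\frac{\alpha q}{1-\alpha q},\qquad a=N+\frac c{1-\alpha}.$$
Then $s=(1-\alpha)(1+y)$, so the aligned loss is a constant plus $F_N^\varphi$ with $\varphi=y/a$.

Since $a\ge1$, the kernel
$$p=\frac{\alpha q/a}{1-(1-1/a)\alpha q}$$
is PD. By Eq. (5), $\log(1+\varphi)=\sum_m\omega_m(a)(\alpha q)^m$, which is strictly PD. This settles $N=1$. For $N\ge2$, it remains to check condition (3′), that is, $\mathbb Ey^2\le a\,\mathbb Ey$ under $\sigma$.

The variable $q$ has law $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$. So $V=q/(1-q)$ satisfies $\mathbb EV^2=\rho\,\mathbb EV$ with $\rho=(d+1)/(d-5)$. The ratio $y/V=\alpha(1-q)/(1-\alpha q)$ is at most $1$ and decreases in $V$. If $\lambda$ is its value at $V=\rho$, then
$$\mathbb E[y^2-\rho y]\le\mathbb E[y(V-\rho)]\le\lambda\,\mathbb E[V(V-\rho)]=0.$$
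For $d\ge11$ we have $\rho\le2\le a$. ∎

**Proof of Theorem 5.3.** For $\gamma\ge\frac12$, the kernel
$$p=\frac{s_\gamma}{1+s_\gamma}=\frac{(1-\gamma)K}{1-(2\gamma-1)K}$$
is strictly PD, so Lemma A.1 and Corollary 4.2 apply. For $\gamma=\frac12$ we have $p=K/2$. Eq. (3) then follows from Eq. (1) and $\Delta(\mu)\ge I_p(\mu)-I_p(\sigma)$.

Now let $\gamma<\frac13$ and $M=2$. The aligned loss is $I_g$, where
$$g=\log\big(1+(1-2\gamma)K\big)-\log(1-\gamma K)\ge0.$$
The derivative $g'$ is meromorphic in $t$, with a pole at $t_-=1+\tau\big(\log\frac1{1-2\gamma}+i\pi\big)$. Its only real pole is $t_+=1+\tau\log\frac1\gamma$, and it has none if $\gamma=0$.

Since $\gamma<1-2\gamma$, we have $|t_-|<t_+$ for small $\tau$. For $\gamma=0$ this holds at every $\tau$, with $t_+=\infty$. The Taylor series of $g'$ at $0$ then has a finite radius of convergence, and $g'$ is regular at the positive point of the circle of convergence.

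By Pringsheim's theorem, some Taylor coefficient is negative. So $g$ is not PD for large $d$, and $\sigma$ does not minimise $I_g$. ∎

### B.4. Minima with Finitely Many Classes

Let $\nu$ be uniform on $\mathcal X$. For $u\in\mathcal X$ and $w\sim\nu$, the law of $u^\top w$ lives on the $k+1$ points $t_1,\dots,t_k,1$. The design property fixes its first $k$ moments, and hence the law itself. So $\nu$ is distance-invariant.

The next lemma is the standard linear programming bound, with weights.

**Lemma B.5.** *Suppose that a kernel $g\le p$ agrees with $p$ at $t_1,\dots,t_k$ and is $C^{2k}$ on $[-1,1)$, with $g^{(j)}\ge0$ for $0\le j\le2k$. Then $\nu$ minimises every $I_{p^m}$ over $\mathcal C_n$.*

*Proof.* The kernel $g^m$ has the same derivative properties as $g$. Let $h$ be its interpolant from Eq. (4), so that $h\le p^m$, and put $\varepsilon=p(1)^m-h(1)\ge0$. If $\mu\in\mathcal C_n$ has weights $\mu_i$, then
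$$I_{p^m}(\mu)\ge I_h(\mu)+\varepsilon\sum_i\mu_i^2\ge I_h(\sigma)+\frac\varepsilon n=I_{p^m}(\nu).\tag{12}$$
The equality uses the design property and the fact that $h=p^m$ at $t_1,\dots,t_k$. ∎

**Proof of Theorem 6.1(a).** By Lemma B.4, the kernel $p=s/(1+s)$ has positive derivatives of all orders on $[-1,1)$. Lemma B.5 with $g=p$, followed by Theorem 4.1, shows that $\nu$ minimises $F_N^s$ over $\mathcal C_n$.

By Eq. (1), any minimiser gives equality in Eq. (12) for $m=1$. Here $\varepsilon>0$ by the Hermite remainder formula, so the minimiser has $n$ equal weights. Its support is then sharp with the same inner products as $\mathcal X$, by Cohn and Kumar's Theorem 1.2.

To pass to arbitrary encoders, we choose random class representatives, in the spirit of Awasthi et al. (2022). Condition on the anchor $u$, on its class $i$, and on the numbers $N_j$ of denominator terms from each class $j$, counting the positive.

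Within each class, replace all these terms by one of them, chosen uniformly at random. This preserves the conditional mean of $D$, so it does not increase $\mathbb E\log D$. Let $w_1,\dots,w_n$ be the embeddings of independent draws, one from each class. The numerator term has the same expectation with $w_i$ in place of $v$. Together with the triangle inequality, this gives
$$\mathcal L\ge\mathbb E\log\sum_jN_j\frac{s(u,w_j)}{s(u,w_i)}\ge\mathbb E\log\sum_jN_j\,s(w_i,w_j)=\mathbb E\,F_N^s\Big(\frac1n\sum_j\delta_{w_j}\Big)\ge F_N^s(\nu).$$
Mapping the classes onto $\mathcal X$ attains this value.

If equality holds, the $w_j$ are almost surely distinct and form a sharp configuration with the same inner products as $\mathcal X$. Equality in the triangle inequality then forces $u=w_i$ almost surely. These are independent draws from one class, so the encoder is almost surely constant on it. ∎

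**Proof of Theorem 6.1(b).** Here $p(t)=\ell(z)$, where $z=(t-1)/\tau$ and $\ell(z)=e^z/(1+e^z)$. Put $J=2k+1$ and $z_0=(t_k-1)/\tau$, so that $z_0\le-J(1+\log2)$.

For $z\le-J\log2$ and $0\le j\le J$, the terms of the series $\ell^{(j)}(z)=\sum_{i\ge1}(-1)^{i-1}i^je^{iz}$ decrease in absolute value. Hence $0\le\ell^{(j)}(z)\le e^z$ in this range.

Let $g$ equal $p$ on $[-1,t_k]$, and equal the degree-$2k$ Taylor polynomial of $p$ at $t_k$ on $[t_k,1]$. Then $g$ is $C^{2k}$, with nonnegative derivatives up to order $2k$. For $z\le-J\log2$, Taylor's theorem and $\ell^{(J)}\ge0$ give $g\le p$.

For $-J\log2\le z\le0$, put $y=z-z_0\ge J$. Then
$$g\le e^{z_0}\sum_{j<J}\frac{y^j}{j!}=e^z\,\mathbb P(\Gamma_J>y)\le\frac{e^z}2\le\ell(z).$$
Here $\Gamma_J$ is a gamma variable of shape $J$ and scale $1$, whose median is less than $J$ (Chen and Rubin, 1986).

Thus $g\le p$ everywhere. Lemma B.5, Theorem 4.1 and Lemma A.1 complete the proof. ∎
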